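\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem*{definition*}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bc}{\mathbf{c}}

\title{\bf Monotone Separable Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gamble $X$ and an independent background risk $Z$ produce an outcome
$f(X,Z)$, which is evaluated in a way that respects stochastic dominance. A
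statistic is separable for $f$ if it can stand in for $X$ whatever the
background risk. Mu, Pomatto, Strack and Tamuz found a large family of
separable statistics, outside expected utility, when $f$ is addition. We show
that among continuous, strictly increasing technologies this is special to
addition. If $f$ is not a sum in any units, then every monotone separable
statistic is the minimum, the maximum, or an expected utility certainty
equivalent. The statistic is not assumed to be continuous, and no form of the
independence axiom is imposed. For continuous, strictly monotone statistics,
and technologies whose range does not depend on the background, the background
states can form an arbitrary set, and sums and products are the only
exceptions. As applications, we characterize monotone stationary preferences
over bounded random consumption streams, and prove a version of Harsanyi's
aggregation theorem that uses only independent risks and does not assume
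expected utility.
\end{abstract}

\section{Introduction}

When can one risk be evaluated without regard to the others? A household that
insures its home also faces risks to its health. A division of a firm takes
gambles while other divisions take theirs. A saver compares plans for the
future while her present consumption is still uncertain. In each case a gamble
$X$ and an independent background risk $Z$ combine into an outcome $f(X,Z)$.
One would like to replace $X$ by a sure amount $\Phi(X)$ that does not depend
on $Z$. When this leaves the evaluation of the outcome unchanged, we say that
$\Phi$ is \emph{separable} for the \emph{technology} $f$.

Two sources of separability are known. The first is expected utility: it
suffices that the utility of the outcome take the form $\alpha(z)u(x)+v(z)$
(Keeney, 1973). The second was characterized by Mu, Pomatto, Strack and Tamuz
(2024), henceforth MPST. When $f(x,z)=x+z$, one can use any average
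\begin{equation}\label{eq:mix}
 \Phi(X)=\int K_a(X)\,\dd\mu(a),\qquad K_a(X)=\frac1a\log\E[\ee^{aX}],
\end{equation}
of CARA certainty equivalents. Unless $\mu$ is a point mass, this preference
violates the independence axiom. It nevertheless respects stochastic dominance
and lets independent risks be evaluated one at a time.

Many risks do not combine by addition. Inputs are complements, the value of
wealth depends on health, and social welfare depends on inequality. One might
hope that each technology has its own counterpart of \eqref{eq:mix}, so that
separability could be had in general without expected utility.

Our main result is that there are no such counterparts. Suppose that $f$ is
continuous and strictly increasing in each argument, and that no change of
units turns it into a sum. Then every separable statistic that respects
stochastic dominance is the minimum, the maximum, or an expected utility
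certainty equivalent, and in the last case $f$ has Keeney's form
(Theorem~\ref{thm:main}). We assume no smoothness of $f$, and no continuity of
the statistic. So, outside the additive case and the two extreme rules, the
independence axiom follows from the ability to ignore independent risks.

A second theorem locates the reason. Each background state transforms the
gamble, and expected utility is forced as soon as two of these transformations
fail to commute. For a continuous, strictly monotone statistic and
transformations with a common range, this needs no topology or order on the
background states, and three states are enough (Theorem~\ref{thm:arbitrary}).

\medskip

We first apply these ideas to time preferences. MPST show that, for a single
prize paid at a random time, stationarity leaves room for many risk attitudes
outside expected utility. We ask what happens on bounded consumption streams.
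Our axiom is that of Koopmans (1960), with the added first period allowed to
be random and independent of the future. Together with monotonicity and
continuity in outcomes and probabilities, it implies the expected utility
representation of Epstein (1983). Without continuity in probabilities, the only
additional preferences are ones that give weight to the worst or the best
stream (Theorem~\ref{thm:streams}).

\medskip

We then turn to social choice. A planner with a continuous, strictly increasing
welfare function applies it to the individuals' certainty equivalents. We
require only that, when individual risks are independent, she never prefers a
stochastically dominated distribution of welfare. Unless all individuals use
the minimum or all use the maximum, welfare must be multilinear in suitable
units. If it is also symmetric, then either everyone maximizes expected utility
or welfare is utilitarian (Theorem~\ref{thm:social}).

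\subsection{Related Literature}

The representation \eqref{eq:mix} is due to MPST, following Goovaerts, Kaas,
Laeven and Tang (2004), and we use it in our proofs. Subsequent work treats
heavy tails (Fritz, Mu and Tamuz, 2026), random vectors (Whitmeyer, 2026), and
the associated stochastic orders on abelian groups (Fritz, 2020). In all of
these papers risks are combined by a commutative group operation. Here the
structure of the operation is a conclusion. Our Lemma~\ref{lem:bernoulli}
borrows from MPST the idea of creating stochastic dominance by adding an
independent variable to both sides.

Affine and multilinear utility functions come from multiattribute utility
theory (Keeney, 1973; Keeney and Raiffa, 1976), which takes expected utility as
given. Miyamoto and Wakker (1996) obtain such forms under weaker,
rank-dependent representations. Zhang (2021) axiomatizes narrow bracketing
while keeping the independence axiom within each source of risk. We begin with
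no functional form.

For consumption streams, Epstein (1983) assumes expected utility, and Chew and
Epstein (1990) study alternatives to it. Bommier, Kochov and Le Grand (2017)
characterize monotone recursive preferences over temporal lotteries, and find
translation invariant certainty equivalents. Bastianello and Faro (2020) derive
discounted expected utility from time separability and a stationarity axiom in
which the inserted period can be arbitrarily correlated with the future. We
assume neither recursivity nor time separability, and restrict only independent
insertions. Similarly, Mongin and Pivato (2015) and Zuber (2016) remove
expected utility from the hypotheses of Harsanyi (1955), but apply the Pareto
principle to correlated risks as well.

One step in our argument shows that the symmetries of a statistic are affine in
suitable units. For groups of homeomorphisms, results of this type are known in
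measurement theory (Narens, 1981; Alper, 1987) and in dynamics, as the theorems
of H\"older and Solodov (see Ghys, 2001). A related distributivity equation
underlies the work of Bommier, Kochov and Le Grand. We invoke H\"older and
Solodov for Theorem~\ref{thm:arbitrary}. In Theorem~\ref{thm:main} the
symmetries are only partially defined and the statistic need not be strictly
monotone, so we give a direct proof.

\medskip

We state the main results in \S\ref{sec:main}. The applications are in
\S\ref{sec:time} and \S\ref{sec:social}, and \S\ref{sec:overview} outlines the
argument. All proofs are in the appendix.

\section{Monotone Separable Statistics}\label{sec:main}

Given an interval $I$, let $L(I)$ be the set of random variables that take
values in a compact subset of $I$. A \emph{monotone statistic} on $I$ is a map
$\Phi\colon L(I)\to I$ such that $\Phi(c)=c$ for constants, and
$\Phi(X)\ge\Phi(Y)$ whenever $X\ge_1Y$. Here $\ge_1$ is first-order stochastic
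dominance, so $\Phi(X)$ depends only on the distribution of $X$. The essential
minimum $\min[X]$ and maximum $\max[X]$ are examples, and every monotone
statistic lies between them.

A \emph{scale} is a continuous, strictly increasing real function on an
interval. We say that $\Phi$ is \emph{expected utility with utility $u$} if $u$
is a scale and $u(\Phi(X))=\E[u(X)]$ for all $X$.

Let $\Rbar=[-\infty,\infty]$, and let $K_{-\infty}$, $K_0$ and $K_\infty$ be
the minimum, the expectation and the maximum. Then $a\mapsto K_a(X)$ is
continuous on $\Rbar$. We rely on the following result.

\begin{theorem*}[MPST, Theorem 1]
A monotone statistic on $\R$ satisfies $\Phi(X+Y)=\Phi(X)+\Phi(Y)$ for all
independent $X,Y$ if and only if it has the form \eqref{eq:mix} for a Borel
probability measure $\mu$ on $\Rbar$. This measure is unique.
\end{theorem*}

Let $I$ and $J$ be open intervals, and let $\cZ$ be a set of background states.
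A \emph{technology} is a map $f\colon I\times\cZ\to J$ such that each
$f_z=f(\cdot,z)$ is continuous and strictly increasing.

\begin{definition*}
A monotone statistic $\Phi$ on $I$ is \emph{separable} for $f$ if there is a
monotone statistic $\Psi$ on $J$ such that
\begin{equation}\label{eq:sep}
 \Psi\big(f(X,Z)\big)=\Psi\big(f(\Phi(X),Z)\big)
\end{equation}
for every $X\in L(I)$ and every finitely valued $Z$ independent of $X$.
\end{definition*}

For example, suppose that a decision maker has certainty equivalent $\Psi$ over
outcomes, and ranks gambles in the same way under every independent background
risk. Fix a state $z$, and let $\Phi(X)$ be the sure amount she finds as good
as $X$ in that state. Then \eqref{eq:sep} holds.

We call $f$ \emph{increasing} if $\cZ$ is a product of finitely many open
intervals, $f$ is jointly continuous and strictly increasing in each argument,
and $J$ is its range. We will be concerned with representations
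\begin{equation}\label{eq:affine}
 w(f(x,z))=\alpha(z)\,u(x)+v(z),
\end{equation}
where $u$ and $w$ are scales on $I$ and $J$, and $\alpha>0$. We call $f$
\emph{additive} if it has such a representation with $\alpha\equiv1$. Products
of positive quantities and CES aggregators are additive in this sense.

\begin{theorem}\label{thm:main}
Let $f$ be an increasing technology and $\Phi$ a monotone statistic on $I$.
\begin{enumerate}
\item[(a)] Suppose $f$ is not additive. Then $\Phi$ is separable for $f$ if and
only if either $\Phi$ is the minimum or the maximum, or $f$ has a
representation \eqref{eq:affine} and $\Phi$ is expected utility with utility
$u$.
\item[(b)] Suppose $w(f(x,z))=u(x)+v(z)$ for scales $u,w$ with $u$ unbounded.
Then $\Phi$ is separable for $f$ if and only if there is a probability measure
$\mu$ on $\Rbar$ with
\begin{equation}\label{eq:mixu}
 u(\Phi(X))=\int_{\Rbar}K_a(u(X))\,\dd\mu(a)\qquad\text{for all }X\in L(I).
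\end{equation}
\end{enumerate}
In both parts, the ``only if'' direction requires \eqref{eq:sep} only for $Z$
with at most two values, which differ in a single coordinate.
\end{theorem}

Part (a) is the main result. It implies that a technology with no
representation \eqref{eq:affine} admits only the two extreme statistics. Part
(b) strengthens the theorem of MPST, since $v$ may have an arbitrarily small
range: invariance to small binary risks is enough.

The theorem leaves out additive technologies for which $u$ is bounded. On a
bounded range further additive functionals become monotone, such as
$\E[X]-\frac14\mathrm{Var}[X]$ on $(0,2)$, and we do not classify them.

Background states need not be ordered, and there may be only a few of them. The
next result covers such cases under standard assumptions on the statistic. Call
$\Phi$ \emph{strictly monotone} if $\Phi(X)>\Phi(Y)$ whenever $X\ge_1Y$ and the
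distributions differ. Call it \emph{continuous} if $\Phi(X_n)\to\Phi(X)$
whenever $X_n\to X$ in distribution within a compact subset of $I$.

\begin{theorem}\label{thm:arbitrary}
Let $\cZ$ be any nonempty set, and let $f$ be a technology such that each $f_z$
maps $I$ onto $J$. Suppose that $\Phi$ is continuous, strictly monotone and
separable for $f$. Then $f$ has a representation \eqref{eq:affine} in which
$\alpha\equiv1$, or $v\equiv0$, or $\Phi$ is expected utility with utility $u$.
\end{theorem}

The case $v\equiv0$ describes a background that multiplies both gains and
losses. In this case, as in the additive one, the maps $f_{z_0}^{-1}f_z$
commute with each other for any fixed $z_0$. Thus a single pair that does not
commute implies expected utility. For instance, it suffices to have three
states, in which a payoff $x\in\R$ is worth $x$, $x+1$ and $2x$.

\section{Stationary Preferences over Consumption Streams}\label{sec:time}

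\subsection{Domain and Axioms}

Consumption in each period lies in a nondegenerate compact interval $C$. A
\emph{stream} is an element $c=(c_0,c_1,\ldots)$ of $C^{\mathbb N}$, which
carries the product topology. We write $\bc$ for a random stream, whose
coordinates may be arbitrarily dependent. We write $(Z,\bc)$ for the stream
that begins with $Z$ and continues with $\bc$. The primitive is a complete and
transitive relation $\succeq$ on the distributions of random streams. In
particular, the timing of the resolution of uncertainty plays no role.

\begin{axiom}[More is Better]\label{ax:more}
If $z>z'$ then $(z,c)\succ(z',c)$ for every stream $c$.
\end{axiom}

\begin{axiom}[Dominance]\label{ax:dom}
If $\bc(\omega)\succeq\bc'(\omega)$ for almost every $\omega$, then
$\bc\succeq\bc'$.
\end{axiom}

\begin{axiom}[Stationarity]\label{ax:stat}
If $Z$ is independent of $\bc$ and $\bc'$, then $\bc\succeq\bc'$ if and only if
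$(Z,\bc)\succeq(Z,\bc')$.
\end{axiom}

\begin{axiom}[Continuity in Outcomes]\label{ax:cont}
For every $\bc$, the sets of sure streams $\{c:c\succeq\bc\}$ and
$\{c:\bc\succeq c\}$ are closed.
\end{axiom}

For sure $Z$, Axiom~\ref{ax:stat} is the stationarity axiom of Koopmans. The
extension to independent $Z$ has the same justification that MPST give for
independent delays. Suppose that preferences do not depend on the date or on
past consumption. Then tomorrow the decision maker will choose between $\bc$
and $\bc'$ in the same way whatever she consumes today. The axiom asks that she
agree with this choice in advance.

\subsection{Representation}

A \emph{Koopmans utility} is a continuous function
$U\colon C^{\mathbb N}\to\R$ that satisfies $U(z,c)=f(U(c),z)$ for some $f$
that is strictly increasing in both arguments.

\begin{theorem}\label{thm:streams}
The relation $\succeq$ satisfies Axioms~\ref{ax:more}--\ref{ax:cont} if and
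only if there is a Koopmans utility $U$ for which one of the following holds.
\begin{enumerate}
\item[(i)] $\succeq$ is represented by $\E[U(\bc)]$, where
\[
 U(c)=\sum_{t=0}^\infty v(c_t)\prod_{s<t}\beta(c_s)
\]
for continuous functions $v\colon C\to\R$ and $\beta\colon C\to(0,1)$.
\item[(ii)] $\succeq$ is represented by
$\lambda_-\min[U(\bc)]+\lambda_0\E[U(\bc)]+\lambda_+\max[U(\bc)]$, with
nonnegative weights that sum to one, where $U(c)=\sum_t\beta^tv(c_t)$ for a
continuous $v$ and a constant $\beta\in(0,1)$.
\item[(iii)] $\succeq$ is represented by $\min[U(\bc)]$ or by $\max[U(\bc)]$.
\end{enumerate}
\end{theorem}

Any weight on the minimum or the maximum makes the value of a lottery between
the best and worst streams jump at probability zero or one. So if we add the
usual mixture continuity axiom, only (i) remains. This is Epstein's
representation, obtained without the independence axiom.

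Under (i), a prize received at a random date $T$, on top of constant
consumption $z$, is worth a multiple of $\E[\beta(z)^T]$. Such a decision maker
is risk-seeking toward time. Hence the aversion to timing risk that MPST obtain
for single prizes cannot be extended to a mixture continuous preference that
satisfies our axioms.

\subsection{The Role of Randomness in the First Period}

The proof uses Axiom~\ref{ax:stat} only for $Z$ with at most two values. It
would not be enough to impose it for sure $Z$ and for fair coin flips. To see
this, evaluate the discounted utility $X=\sum_t\beta^tv(\bc_t)$ by
\[
 \Phi(X)=\sup_{a}\tfrac12\big(K_a(X)+K_{-a}(X)\big).
\]
This statistic is monotone and positively homogeneous. If $Y$ is independent of
$X$ and symmetric around its mean, then $\Phi(X+Y)=\Phi(X)+\E[Y]$. So
stationarity holds for fair coin flips. But on a lottery between two streams,
$\Phi$ is constant as the probability of the better one ranges over
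$(0,\frac12]$, and is strictly higher on $(\frac12,1)$. No preference in
Theorem~\ref{thm:streams} behaves in this way.

\section{Aggregation of Independent Risks}\label{sec:social}

There are $n\ge2$ individuals. Individual $i$ receives an outcome in an open
interval $I_i$, and her certainty equivalent is a monotone statistic $\Phi_i$.
Sure allocations are ranked by a welfare function $W\colon\prod_iI_i\to\R$ that
is continuous and strictly increasing in each argument. A planner who respects
individual risk attitudes evaluates a random allocation $X=(X_1,\ldots,X_n)$,
with $X_i\in L(I_i)$, by
\[
 V(X)=W\big(\Phi_1(X_1),\ldots,\Phi_n(X_n)\big).
\]
We ask that this ex ante criterion not conflict with realized welfare, at least
when risks are independent.

\begin{axiom}[Consistency for Independent Risks]\label{ax:cons}
If each of $X$ and $X'$ has independent coordinates and $W(X)\ge_1W(X')$, then
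$V(X)\ge V(X')$.
\end{axiom}

The axiom holds if all individuals use the minimum, or all use the maximum. It
holds if each $\Phi_i$ is expected utility with utility $u_i$ and $w(W(x))$ is
\emph{multilinear}, that is, affine in each $u_i(x_i)$ separately; in this case
$w(V(X))=\E[w(W(X))]$. It also holds if $w(W(x))=\sum_iu(x_i)$ and everyone uses
the same statistic \eqref{eq:mixu}. Our last theorem goes in the other
direction.

\begin{theorem}\label{thm:social}
Suppose that Axiom~\ref{ax:cons} holds, and that the $\Phi_i$ are neither all
the minimum nor all the maximum. Then there are scales $w,u_1,\ldots,u_n$ such
that $w(W(x))$ is multilinear in $u_1(x_1),\ldots,u_n(x_n)$.

If moreover $W$ is symmetric, then the $\Phi_i$ all equal one statistic $\Phi$,
and the scales can be chosen with $u_1=\cdots=u_n=u$ so that one of the
following holds.
\begin{enumerate}
\item[(i)] $\Phi$ is expected utility with utility $u$.
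\item[(ii)] $w(W(x))=\sum_iu(x_i)$. If $u$ is unbounded, then $\Phi$ has the
form \eqref{eq:mixu}.
\end{enumerate}
\end{theorem}

So, apart from the two extreme rules, a planner who treats individuals
symmetrically can defer to their violations of expected utility only if she is
utilitarian. The result can also be read as a statement about a firm with
production function $W$, whose divisions report certainty equivalents of their
independent outputs.

\section{Overview of the Proof of Theorem~\ref{thm:main}}\label{sec:overview}

A \emph{symmetry} of $\Phi$ is an increasing homeomorphism
$\gamma\colon D\to D'$ between open subintervals of $I$ such that
$\Phi(\gamma(X))=\gamma(\Phi(X))$ for all $X\in L(D)$. For sure backgrounds,
\eqref{eq:sep} says that the maps $f_{z'}^{-1}f_z$ are symmetries. The first
part of the proof constructs a utility function from them.

\begin{proposition}\label{prop:affine}
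Let $f$ be an increasing technology. Suppose that \eqref{eq:sep} holds whenever
$Z$ has at most two values, which differ in a single coordinate. If $\Phi$ is
neither the minimum nor the maximum, then there is a scale $u$ on $I$ such that
$u\circ\gamma\circ u^{-1}$ is affine for every symmetry $\gamma$.
\end{proposition}

We first show that $\Phi$ values every binary gamble strictly between its two
prizes. This follows from the law of large numbers, applied to many small
background risks in succession. Next, we measure the length of an interval by
the number of steps that a symmetry close to the identity needs to cross it. In
the limit this gives units in which $\Phi$ is translation invariant. In these
units the derivative of a symmetry solves a linear equation, all of whose
smooth solutions are monotone. A linear space of smooth monotone functions has
dimension at most two, and this leaves only affine maps, possibly after an
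exponential change of units.

Proposition~\ref{prop:affine} gives \eqref{eq:affine}. If $f$ is not additive,
then some symmetries do not commute, and $\Phi$ is invariant under translations
and under a contraction. Many statistics have these invariances, including all
averages of quantiles. Randomness in the background eliminates almost all of
them. After magnification, a small background risk looks additive, so $\Phi$ is
additive and has the form \eqref{eq:mix}. Invariance under a contraction
confines $\mu$ to $\{-\infty,0,\infty\}$. Finally, a background that changes
the slope $\alpha(z)$ rules out mass at $\pm\infty$.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alper, T. M. (1987). A classification of all order-preserving homeomorphism
groups of the reals that satisfy finite uniqueness. \emph{Journal of
Mathematical Psychology} 31, 135--154.

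Bastianello, L. and J. H. Faro (2020). Time discounting under uncertainty.
arXiv:1911.00370.

Bommier, A., A. Kochov and F. Le Grand (2017). On monotone recursive
preferences. \emph{Econometrica} 85, 1433--1466.

Chew, S. H. and L. G. Epstein (1990). Nonexpected utility preferences in a
temporal framework with an application to consumption-savings behaviour.
\emph{Journal of Economic Theory} 50, 54--81.

Epstein, L. G. (1983). Stationary cardinal utility and optimal growth under
uncertainty. \emph{Journal of Economic Theory} 31, 133--152.

Fritz, T. (2020). Characterizing the asymptotic and catalytic stochastic orders
on topological abelian groups. arXiv:2004.13655.

Fritz, T., X. Mu and O. Tamuz (2026). Monotone additive statistics on
heavy-tailed convolution semigroups. arXiv:1912.01733.

Ghys, \'E. (2001). Groups acting on the circle. \emph{L'Enseignement
Math\'ematique} 47, 329--407.

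Goovaerts, M. J., R. Kaas, R. J. A. Laeven and Q. Tang (2004). A comonotonic
image of independence for additive risk measures. \emph{Insurance: Mathematics
and Economics} 35, 581--594.

Hardy, G. H., J. E. Littlewood and G. P\'olya (1952). \emph{Inequalities},
2nd ed. Cambridge University Press.

Harsanyi, J. C. (1955). Cardinal welfare, individualistic ethics, and
interpersonal comparisons of utility. \emph{Journal of Political Economy} 63,
309--321.

Keeney, R. L. (1973). Risk independence and multiattributed utility functions.
\emph{Econometrica} 41, 27--34.

Keeney, R. L. and H. Raiffa (1976). \emph{Decisions with Multiple Objectives}.
Wiley.

Koopmans, T. C. (1960). Stationary ordinal utility and impatience.
\emph{Econometrica} 28, 287--309.

Miyamoto, J. M. and P. P. Wakker (1996). Multiattribute utility theory without
expected utility foundations. \emph{Operations Research} 44, 313--326.

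Mongin, P. and M. Pivato (2015). Ranking multidimensional alternatives and
uncertain prospects. \emph{Journal of Economic Theory} 157, 146--171.

Mu, X., L. Pomatto, P. Strack and O. Tamuz (2024). Monotone additive
statistics. \emph{Econometrica} 92, 995--1031. arXiv:2102.00618.

Narens, L. (1981). On the scales of measurement. \emph{Journal of Mathematical
Psychology} 24, 249--275.

Whitmeyer, M. (2026). Multidimensional risk made easy. arXiv:2607.01229.

Zhang, M. (2021). A theory of choice bracketing under risk. arXiv:2102.07286.

Zuber, S. (2016). Harsanyi's theorem without the sure-thing principle: On the
consistent aggregation of Monotonic Bernoullian and Archimedean preferences.
\emph{Journal of Mathematical Economics} 63, 78--83.
\par\endgroup

\appendix
\bigskip
\begin{center}{\Large\bf Appendix}\end{center}

Random variables that are combined in one expression are independent. The
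letter $B$ denotes a Bernoulli variable with parameter in $(0,1)$. We write
$X_pY$ for a variable that is distributed as $X$ with probability $p$ and as
$Y$ otherwise. A statistic on $I$ is \emph{translation invariant} if
$\Phi(X+t)=\Phi(X)+t$ whenever $X$ and $X+t$ are in $L(I)$. To \emph{work in
the scale} $u$ means to replace $I$ by $u(I)$ and $\Phi$ by
$X\mapsto u(\Phi(u^{-1}(X)))$.

\section{Sums of Bernoulli Variables}

Let $\cB$ be the set of variables $k+B_1+\cdots+B_n$, where $k$ is an integer
and $n\ge0$. It is closed under independent sums and under negation. Write
$K_X\in\mathcal C(\Rbar)$ for the function $a\mapsto K_a(X)$.

\begin{lemma}\label{lem:bernoulli}
For every bounded integer-valued $N$ and every $B$ there are $Y,Y'\in\cB$ with
\[
 N+Y'-B\le_1Y+B\qquad\text{and}\qquad Y-B\le_1N+Y'+B.
\]
\end{lemma}

\begin{proof}
Let $H$ be the uniform closure of $\{K_Y-K_{Y'}:Y,Y'\in\cB\}$. It is a closed
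subgroup of $\mathcal C(\Rbar)$. We first show that $K_N\in H$.

Let $\sigma(\theta)=\ee^\theta/(1+\ee^\theta)$, and let $B_\theta$ have
parameter $\sigma(\theta)$. For finite $a$ we have
$K_a(B_\theta)=\int_0^1\sigma(\theta+ta)\,\dd t$. As $\sigma''$ is bounded, for
every $c\in\R$ the functions $n(K_{B_{\theta+c/n}}-K_{B_\theta})$ converge
uniformly to $ck_\theta$, where
\[
 k_\theta(a)=\int_0^1\sigma'(\theta+ta)\,\dd t .
\]
Hence $H$ contains the closed linear span of the $k_\theta$. These functions
lie in the space $\mathcal C_0(\R)$ of continuous functions vanishing at
$\pm\infty$. Suppose a finite signed measure $\nu$ on $\R$ annihilates all of
them. Taking the Fourier transform in $\theta$ gives
\[
 \frac{\pi\xi}{\sinh\pi\xi}\int_0^1\hat\nu(t\xi)\,\dd t=0
 \qquad\text{for all }\xi\ne0.
\]
So $\int_0^\xi\hat\nu=0$ for all $\xi$, and $\nu=0$. Therefore
$H\supseteq\mathcal C_0(\R)$. Some $Y_0\in\cB$ has the same minimum and maximum
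as $N$. Then $K_N-K_{Y_0}\in\mathcal C_0(\R)$, and so $K_N\in H$.

The function $K_B-K_{-B}$ is strictly positive on the compact set $\Rbar$. We
can thus choose $Y,Y'\in\cB$ with $|K_N+K_{Y'}-K_Y|<K_B-K_{-B}$. This gives
\[
 K_{N+Y'-B}<K_{Y+B}\qquad\text{and}\qquad K_{Y-B}<K_{N+Y'+B}.
\]

Now let $S,S'$ be bounded and integer-valued with $K_S>K_{S'}$. The Laurent
polynomial
\[
 P(s)=\sum_k\big(\Prob[S>k]-\Prob[S'>k]\big)s^k=\frac{\E[s^S]-\E[s^{S'}]}{s-1}
\]
is positive on $(0,\infty)$. By P\'olya's theorem (Hardy, Littlewood and
P\'olya, 1952, \S2.24), this implies that $(1+s)^nP(s)$ has nonnegative
coefficients for all large $n$. Equivalently, $S+R\ge_1S'+R$ when $R$ is
binomial with parameters $n$ and $\frac12$. Apply this to both pairs above, and
add $R$ to both $Y$ and $Y'$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\Phi$ be a translation invariant monotone statistic on $\R$. Suppose that
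for all sufficiently small $\eta>0$ we have
$\Phi(X+\eta B)=\Phi(X)+\Phi(\eta B)$ for all $X$ and $B$. Then $\Phi$ has the
form \eqref{eq:mix}.
\end{lemma}

\begin{proof}
By induction, $\Phi(X+\eta Y)=\Phi(X)+\Phi(\eta Y)$ for $Y\in\cB$. Given $X'$,
apply Lemma~\ref{lem:bernoulli} to $N=\lfloor X'/\eta\rfloor$. This gives
$Y,Y'\in\cB$ with $\eta Y-3\eta\le_1X'+\eta Y'\le_1\eta Y+3\eta$. Adding $X$,
\[
 \big|\Phi(X+X')-\Phi(X)-\Phi(\eta Y)+\Phi(\eta Y')\big|\le3\eta .
\]
Comparing with the case $X=0$ gives $|\Phi(X+X')-\Phi(X)-\Phi(X')|\le6\eta$. So
$\Phi$ is additive, and the theorem of MPST applies.
\end{proof}

\section{Proof of Proposition~\ref{prop:affine}}\label{app:sym}

\subsection{Small Symmetries}

Restrictions, inverses and compositions of symmetries are symmetries. For sure
$Z$, equation \eqref{eq:sep} reads $\Psi(f_z(X))=f_z(\Phi(X))$. Hence
$f_{z'}^{-1}f_z$ is a symmetry on the interval where it is defined.

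Fix a state $z$ and a coordinate vector $e$, and for small $|s|$ let
\[
 g_s=f_z^{-1}f_{z+se}.
\]
Each compact subset of $I$ lies in the domain of $g_s$ for all small $|s|$.
Moreover $g_0=\id$, and $g_s(x)$ is jointly continuous and strictly increasing
in $s$. Let $g_s^B$ be the random map that equals $g_s$ if $B=1$ and $\id$ if
$B=0$. Applying \eqref{eq:sep} to $Z=z+Bse$ gives
\begin{equation}\label{eq:rand}
 \Phi\big(g_s^B(X)\big)=\Phi\big(g_s^B(\Phi(X))\big)
\end{equation}
for $X$ with values in a compact subset of the domain of $g_s$. These are the
only properties we use in this section. They are preserved by a change of
scale, and by the reflection that replaces $\Phi(X)$ by $-\Phi(-X)$ and
$g_s(x)$ by $-g_{-s}(-x)$. They have three immediate consequences.
\begin{enumerate}
\item[(S1)] If $X_n\to X$ uniformly, then $\Phi(X_n)\to\Phi(X)$. Indeed, for
each small $s>0$ we eventually have $g_{-s}(X)\le X_n\le g_s(X)$.
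\item[(S2)] If $X'\ge X+\varepsilon$ with $\varepsilon>0$, then
$\Phi(X')>\Phi(X)$. Indeed, $X'\ge g_s(X)$ for some $s>0$.
\item[(S3)] Any point of $I$ is mapped to any other by some symmetry. Indeed,
being so related is an equivalence relation whose classes are open.
\end{enumerate}

\subsection{The Extreme Statistics}

The next lemma uses only the properties just listed.

\begin{lemma}\label{lem:extreme}
Let $x<y$ and $p\in(0,1)$. If $\Phi(y_px)=y$ then $\Phi$ is the maximum. If
$\Phi(y_px)=x$ then $\Phi$ is the minimum.
\end{lemma}

\begin{proof}
By reflection it suffices to prove the first claim. Call a nondegenerate
interval $[x,y]$ \emph{$p$-flat} if $\Phi(y_px)=y$. This property is preserved
by symmetries, by raising $x$, and by raising $p$.

\emph{Step 1.} Suppose one interval is $p$-flat for all $p$ in a set
$P\subseteq(0,1)$. By (S3), every point $r\in I$ is the right endpoint of such
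an interval. Applying the maps $g_s$, we see that its length can be bounded
below as $r$ varies over a small neighborhood. So for any $[a,b]\subset I$,
compactness gives $\eta>0$ such that all subintervals of $[a,b]$ of length at
most $\eta$ are $p$-flat for all $p\in P$.

Take $s>0$ so small that $g_s$ moves points of $[a,b]$ by at most $\eta$. Let
$x_j$ be the $j$th iterate of $a$ under $g_s$. Let $p\in P$, and let $N_n$ be
binomial with parameters $n$ and $p$. Then
\begin{equation}\label{eq:top}
 \Phi(x_{N_n})=x_n\qquad\text{whenever }x_n\le b.
\end{equation}
This follows by induction from \eqref{eq:rand}, since $x_{N_{n+1}}$ is
distributed as $g_s^B(x_{N_n})$ and $[x_n,x_{n+1}]$ is $p$-flat.

\emph{Step 2.} Apply Step 1 with $P=\{p\}$ and any $a<b$. Fix an integer $r$
with $1-1/r>p$. Let $n=kr$ be the largest multiple of $r$ with $x_n\le b$. As
$s\downarrow0$ we have $n\to\infty$, $x_n\to b$, and $q_n=\Prob[N_n>n-k]\to0$.
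By \eqref{eq:top} and monotonicity, $[x_{n-k},x_n]$ is $q_n$-flat. Applying
powers of $g_s^{-1}$, so is each $[x_{jk},x_{(j+1)k}]$ with $0\le j<r$. One of
these has length at least $(x_n-a)/r$. Passing to a subsequence and using (S1),
we obtain a nondegenerate interval that is $q$-flat for every $q\in(0,1)$.

\emph{Step 3.} Apply Step 1 with $P=(0,1)$ and any $a<b$. Fix $q\in(0,1)$, let
$n$ be the largest index with $x_n\le b$, and take $p=q/n$. Then
$\Prob[N_n>0]\le q$, so $\Phi(b_qa)\ge\Phi(x_{N_n})=x_n$. Letting
$s\downarrow0$ gives $\Phi(b_qa)=b$. Finally, if $\min[X]=a<b<\max[X]$, then
$X\ge_1b_qa$ for some $q>0$. Hence $\Phi(X)=\max[X]$.
\end{proof}

For the rest of this section $\Phi$ is neither the minimum nor the maximum. Let
$m(x,y)=\Phi(x_{1/2}y)$. This function is continuous and nondecreasing, it
increases strictly when both arguments do, and
\begin{equation}\label{eq:internal}
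 x<m(x,y)<y\qquad\text{for }x<y.
\end{equation}
Applying \eqref{eq:internal} to the endpoints of a gap gives the following.
\begin{enumerate}
\item[(G)] A closed subset of $[x,y]$ that contains $x$ and $y$, and is closed
under $m$, equals $[x,y]$.
\end{enumerate}

\subsection{A Translation Invariant Scale}

We say that $h$ \emph{commutes with} $m$ if $h(m(x,y))=m(h(x),h(y))$ on its
domain.

\begin{lemma}\label{lem:tangent}
Let $D\subseteq I$ be an open interval, and let $h\colon D\to I$ be a
nondecreasing function that commutes with $m$ and satisfies $h\ge\id$. If $h$
has a fixed point, then $h=\id$.
\end{lemma}

\begin{proof}
The set $F$ of fixed points is closed under $m$. By (G) it is dense between any
two of its points. Since $h$ is monotone, $F$ is an interval. Given $r\in F$,
continuity and \eqref{eq:internal} give $x<r<y$ in $D$ with $m(x,y)=r$. Then
$m(h(x),h(y))=m(x,y)$, so $x$ or $y$ is fixed. Thus $F$ is nondegenerate.

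Suppose $b=\sup F$ lies in $D$, and fix $a\in F$ with $a<b$. Let $x\in[a,b)$.
For all $y>b$ close enough to $b$ we have $m(x,y)\in F$. Hence
$m(x,h(y))=m(x,y)$, while $h(y)>y$. So the continuous function $m(x,\cdot)$ has
zero right derivative at all these $y$. It is therefore constant on a right
neighborhood of $b$.

For small $s>0$, take $x=g_s^{-1}(b)\in(a,b)$ and apply the symmetry $g_s$. We
find that $m(b,\cdot)$ is constant on a right neighborhood of $g_s(b)$. The
points $g_s(b)$ fill an interval $(b,b+\varepsilon)$. So $m(b,\cdot)$ is
constant on $[b,b+\varepsilon)$, which contradicts \eqref{eq:internal}.

Suppose $a=\inf F$ lies in $D$, and let $y\in F$ with $y>a$. For $x<a$ close to
$a$ we have $m(h(x),y)=m(x,y)$ and $h(x)>x$. So $m(\cdot,y)$ is constant on a
left neighborhood of $a$. Take $y=g_s^{-1}(a)$ for small $s<0$, and apply
$g_s$. As before, $m(\cdot,a)$ is constant on some $(a-\varepsilon,a]$, which
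contradicts \eqref{eq:internal}. Hence $F=D$.
\end{proof}

\begin{lemma}\label{lem:translation}
There is a scale in which $\Phi$ is translation invariant.
\end{lemma}

\begin{proof}
Let $\gamma_n=g_{1/n}$ and fix $o\in I$. Put $N_n(x)=j$ if
$\gamma_n^j(o)\le x<\gamma_n^{j+1}(o)$. On each compact subset of $I$ this is
defined for all large $n$, and $N_n(\gamma_n(x))=N_n(x)+1$. For $A=[x,y]$ let
$|A|_n=N_n(y)-N_n(x)$. If $x<y$ then $|A|_n\to\infty$.

\emph{Claim.} Suppose the endpoints of $A_n=[x_n,y_n]$ converge to a common
point $r\in I$. Then $|A_n|_n/|A|_n\to0$ for every nondegenerate compact
interval $A\subset I$.

Suppose the ratio stays above some $\varepsilon>0$ along a subsequence. Replace
$A$ by a subinterval that avoids $r$, cut it into more than $2/\varepsilon$
pieces, and keep one piece along a further subsequence. We may then assume that
$r\notin A$ and $|A|_n<|A_n|_n$. Say $A=[b,b']$ with $r<b$. The other case is
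the reflection of this one, with $\gamma_n^{-1}$ in place of $\gamma_n$.

Let $k_n$ be the largest integer with $\gamma_n^{k_n}(b)\le b'$, and let
$h_n=\gamma_n^{k_n}$. Fix $a<r$ in $I$. For large $n$, the map $h_n$ is defined
on $[a,b]$ and takes values in $[a,b']$. Moreover $h_n(b)\to b'$, and
$h_n(x_n)<y_n$ because $k_n\le|A|_n<|A_n|_n$.

By Helly's selection theorem, a subsequence of $(h_n)$ converges pointwise to a
nondecreasing $h\ge\id$. It commutes with $m$, and $h(x)\le r$ for $x<r$. The
function $x\mapsto h(x-)$ on $(a,b)$ also commutes with $m$, because
$m(x-\delta,y-\delta)$ tends to $m(x,y)$ strictly from below as
$\delta\downarrow0$. It fixes $r$, so it is the identity by
Lemma~\ref{lem:tangent}. Thus $h=\id$ on $(a,b)$. For $x\in(a,b)$ we get
$m(x,b)=h(m(x,b))=m(x,b')$. Letting $x\uparrow b$ gives $b=m(b,b')$, which
contradicts \eqref{eq:internal}. This proves the claim.

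It follows that $|A'|_n/|A|_n$ is bounded for large $n$, for any two
nondegenerate compact intervals. Otherwise we could cut $A'$ into more and more
equal pieces, and obtain a subsequence that violates the claim.

Fix such an interval $A$, and let $c_n=|A|_n$ and $u_n=N_n/c_n$. The functions
$u_n$ are nondecreasing and locally bounded, so a subsequence converges
pointwise to some $u$. The bound on ratios shows that $u$ is strictly
increasing, and the claim shows that it has no jumps. So $u$ is a scale, and
the convergence is locally uniform.

Let $t>0$ and $k_n=\lfloor tc_n\rfloor$. Then
$u_n\circ\gamma_n^{k_n}=u_n+k_n/c_n$. Hence the symmetries $\gamma_n^{k_n}$
converge to $x\mapsto u^{-1}(u(x)+t)$, uniformly on compact subsets of its
domain. By (S1) this map is a symmetry.
\end{proof}

\subsection{All Symmetries Are Affine}

Work in the scale of Lemma~\ref{lem:translation}. Then $m(x,y)=x+\varphi(y-x)$
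for $x\le y$, where both $\varphi(d)$ and $d-\varphi(d)$ are nondecreasing.

Call a function $V$ on an interval \emph{intermediate} if $V(m(x,y))$ always
lies weakly between $V(x)$ and $V(y)$. If $V$ is also continuous, (G) shows
that all its values on $[x,y]$ lie between $V(x)$ and $V(y)$. So continuous
intermediate functions are monotone. If $h$ is a symmetry and $V=h-\id$, then
for $x<y$
\[
 V(m(x,y))=V(x)+\varphi\big(y-x+V(y)-V(x)\big)-\varphi(y-x).
\]
Hence $h-\id$ is intermediate, and so monotone.

\emph{Step 1: regularity.} Let $\gamma$ be a symmetry. For small $t>0$, the map
$h_t(y)=\gamma(\gamma^{-1}(y)+t)$ is also a symmetry. So the positive function
$x\mapsto(\gamma(x+t)-\gamma(x))/t$ is monotone. Its integral over any compact
interval stays bounded as $t\downarrow0$. By monotonicity, the function itself
stays bounded on smaller intervals. Thus $\gamma$ is locally Lipschitz, and so
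is $\gamma^{-1}$. Consequently
\[
 V_\gamma(y)=\gamma'(\gamma^{-1}(y))=\lim_{t\downarrow0}\frac{h_t(y)-y}{t}
\]
exists almost everywhere and is locally bounded.

\emph{Step 2: a linear equation.} Differentiate
$h_t(y+\varphi(d))=h_t(y)+\varphi(h_t(y+d)-h_t(y))$ at $t=0$. For every $d>0$
at which $\varphi$ is differentiable, $V=V_\gamma$ satisfies
\begin{equation}\label{eq:linear}
 V(y+\varphi(d))=(1-\varphi'(d))\,V(y)+\varphi'(d)\,V(y+d)
\end{equation}
for almost every $y$ with $y$ and $y+d$ in its domain. Solutions of
\eqref{eq:linear} are preserved by restriction, translation, linear combination
and mollification. Smooth solutions are also preserved by differentiation.
Since $0\le\varphi'\le1$ and the points $d$ in question are dense, every smooth
solution is intermediate, and so monotone.

The derivatives of two smooth solutions on one interval must be linearly
dependent. Otherwise some linear combination of them would take both signs.
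Applying this to a smooth solution $V$ and to $V'$ shows that $V'$ is a
multiple of $\ee^{\kappa y}$ for some $\kappa$. Applying it to translates of
two nonconstant smooth solutions shows that they have the same $\kappa$. If
there are no such solutions, put $\kappa=0$.

Let $E(y)=\ee^{\kappa y}$ if $\kappa\ne0$, and $E(y)=y$ if $\kappa=0$. All
mollifications of $V_\gamma$ lie in the span of $1$ and $E$. So $V_\gamma$
agrees almost everywhere with an element of this span, and so does
$V_{\gamma^{-1}}$. By Step 1, $\gamma$ is therefore smooth, and there are
constants $A_1,\ldots,A_4$ with
\begin{equation}\label{eq:two}
 \gamma'(x)=A_1+A_2E(\gamma(x)),\qquad \frac1{\gamma'(x)}=A_3+A_4E(x).
\end{equation}

\emph{Step 3: solving \eqref{eq:two}.} Suppose $\kappa=0$. The first equation
makes $1/\gamma'$ a multiple of $\ee^{-A_2x}$, and the second makes it affine.
So $A_2=0$, and every symmetry is affine.

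Suppose $\kappa\ne0$. Differentiating the two equations gives
\[
 \gamma''=\kappa(\gamma'-A_1)\gamma'=\kappa(A_3\gamma'-1)\gamma'.
\]
If $\gamma$ is not affine, then $A_1=A_3=1$, so that
\begin{equation}\label{eq:ode}
 \gamma''=\kappa(\gamma'-1)\gamma'.
\end{equation}
In that case $\gamma''$ never vanishes, by uniqueness for this differential
equation in $\gamma'$.

If all symmetries are affine we are done. So fix a symmetry $\gamma_0$ that is
not, and let $\gamma$ be an affine symmetry with slope $\lambda$. After
restricting $\gamma$ and composing it with a translation, we can form the
symmetry $\gamma_0\circ\gamma$, which is not affine. Comparing \eqref{eq:ode}
for $\gamma_0$ and for $\gamma_0\circ\gamma$ gives
$\lambda(\gamma_0'-1)=\lambda\gamma_0'-1$, so $\lambda=1$.

Thus every symmetry satisfies \eqref{eq:ode}. This equation says that
$\gamma'(x)\ee^{-\kappa(\gamma(x)-x)}$ is constant, so that
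$\ee^{-\kappa\gamma(x)}$ is an affine function of $\ee^{-\kappa x}$. Every
symmetry is therefore affine in the scale $-\ee^{-\kappa x}/\kappa$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For the ``if'' directions, let $\Psi$ be the minimum, the maximum, expected
utility with utility $w$, or the statistic \eqref{eq:mixu} with $w$ in place of
$u$. In each case \eqref{eq:sep} follows from independence.

Consider the ``only if'' direction of (b), and work in the scale $u$. The map
$g_s$ is the translation by $t_s=v(z+se)-v(z)$, defined on $I\cap(I-t_s)$. The
numbers $t_s$ fill a neighborhood of zero, so $\Phi$ is translation invariant.
As $I$ is unbounded, every bounded variable has a translate in $L(I)$. So
$\Phi$ extends to a translation invariant monotone statistic on $\R$. By
\eqref{eq:rand}, Lemma~\ref{lem:small} applies and gives \eqref{eq:mixu}.

It remains to prove the ``only if'' direction of (a). For the rest of this
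section we assume the hypotheses of Proposition~\ref{prop:affine}. In
particular, $\Phi$ is neither the minimum nor the maximum.

\begin{lemma}\label{lem:blowup}
Suppose that all symmetries are affine and that $\Phi$ is translation
invariant. Suppose also that every compact interval in $I$ lies in the domain
of a symmetry with slope less than one. Then
\[
 \Phi(X)=\lambda_-\min[X]+\lambda_0\E[X]+\lambda_+\max[X]
\]
for nonnegative weights that sum to one. If some $g_s$ with $s>0$, formed at
any state and coordinate, has slope different from one, then $\lambda_0=1$.
\end{lemma}

\begin{proof}
Let $Q\subset I$ be a nondegenerate compact interval, and shift the origin into
its interior. By hypothesis there is $\beta\in(0,1)$ with
$\Phi(\beta X)=\beta\Phi(X)$ for $X\in L(Q)$. For bounded $X$, the number
$\Phi^*(X)=\beta^{-n}\Phi(\beta^nX)$ is thus the same for all large $n$. This
defines a translation invariant monotone statistic on $\R$. It agrees with
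$\Phi$ on $L(Q)$ and satisfies $\Phi^*(\beta X)=\beta\Phi^*(X)$.

Write $g_s(x)=\alpha_sx+t_s$. Given $\eta>0$ and large $n$, choose $s=s_n$ with
$t_s=\beta^n\eta$. Applying \eqref{eq:rand} to $\beta^nX$ and dividing by
$\beta^n$ gives
\[
 \Phi^*\big(\alpha_s^BX+\eta B\big)=\Phi^*\big(\alpha_s^B\Phi^*(X)+\eta B\big).
\]
As $n\to\infty$ we have $\alpha_s\to1$. Since $\Phi^*$ is $1$-Lipschitz in the
uniform norm, we obtain $\Phi^*(X+\eta B)=\Phi^*(X)+\Phi^*(\eta B)$. By
Lemma~\ref{lem:small}, $\Phi^*$ has the form \eqref{eq:mix}.

Since $K_a(\beta X)=\beta K_{\beta a}(X)$, uniqueness of $\mu$ shows that it is
invariant under $a\mapsto\beta a$. So it is concentrated on
$\{-\infty,0,\infty\}$. This proves the formula on $L(Q)$. The weights are
determined by the gambles on any subinterval, so they do not depend on $Q$.

Now suppose $g_s$ has slope $\alpha\ne1$. Shift the origin into its domain, so
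that $g_s(x)=\alpha x+t$ with $t>0$. Take a small nonconstant $X$ with
$\Phi(X)=0$. As $\Phi$ is not extreme, $\min[X]<0<\max[X]$. Because $X$ is
small, $g_s^B(X)$ has minimum $\min[X]$ and maximum $\alpha\max[X]+t$. If $B$
has parameter $p$, then \eqref{eq:rand} becomes
\[
 \lambda_-\min[X]+\lambda_0(1-p+p\alpha)\E[X]+\lambda_+\alpha\max[X]=0.
\]
Subtracting $\Phi(X)=0$ gives $p\lambda_0\E[X]+\lambda_+\max[X]=0$ for all
$p\in(0,1)$. Hence $\lambda_+=0$ and $\lambda_0\E[X]=0$. Then $\Phi(X)=0$ gives
$\lambda_-=0$.
\end{proof}

\begin{lemma}\label{lem:line}
Suppose that \eqref{eq:affine} holds, and that all symmetries are affine in the
scale $u$. If the points $(\alpha(z),v(z))$ do not lie on one line, then $\Phi$
is expected utility with utility $u$.
\end{lemma}

\begin{proof}
Work in the scale $u$. The map $z\mapsto(\alpha(z),v(z))$ is continuous, and is
not constant on any open set. If every state had a neighborhood mapped into a
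line, this line would be unique and locally constant, and hence constant. So
some state $z_0$ has no such neighborhood.

Two affine maps $ax+b$ and $a'x+b'$ commute if and only if $(a-1,b)$ and
$(a'-1,b')$ are linearly dependent. So there are $z,z'$ arbitrarily close to
$z_0$ for which $f_{z_0}^{-1}f_z$ and $f_{z_0}^{-1}f_{z'}$ do not commute.

Fix a compact interval $Q\subset I$. For $z,z'$ close enough to $z_0$, these two
maps, their inverses and their commutator are all defined on $Q$. The
commutator is a nonzero translation, which can be made arbitrarily small. By
iteration and (S1), $\Phi$ is translation invariant. Also, one of the two maps
or their inverses has slope less than one. So Lemma~\ref{lem:blowup} applies.

If $\lambda_0\ne1$, then $\alpha(z+se)=\alpha(z)$ for every $z$, every $e$ and
all small $s>0$. The continuous function $\alpha$ is then constant, and the
points lie on a line. Hence $\lambda_0=1$.
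\end{proof}

We now complete the proof. Take $u$ from Proposition~\ref{prop:affine}. The open
intervals $f_z(I)$ cover $J$, and each carries the scale $u\circ f_z^{-1}$. On
an overlap two of these scales differ by an increasing affine map, because
$f_{z'}^{-1}f_z$ is a symmetry. Since $J$ is an interval, one of them can be
continued along overlapping intervals to a scale $w$ on $J$ that is an affine
function of each. This is \eqref{eq:affine}.

Suppose the points $(\alpha(z),v(z))$ lie on a line. Then either $\alpha$ is
constant, and $f$ is additive, or there are constants $x^*,y^*$ with
\begin{equation}\label{eq:product}
 w(f(x,z))-y^*=\alpha(z)\,\big(u(x)-x^*\big).
\end{equation}
In the second case $u-x^*$ never vanishes, because $f$ is strictly increasing
in $z$. Let $\epsilon$ be its sign. Then $f$ is additive in the scales
$\epsilon\log|u-x^*|$ and $\epsilon\log|w-y^*|$.

So if $f$ is not additive, the points do not lie on a line, and
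Lemma~\ref{lem:line} finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:arbitrary}}

Fix $z_0$, and let $G$ be the group generated by the homeomorphisms
$g_z=f_{z_0}^{-1}f_z$ of $I$. As in \S\ref{app:sym}, these are symmetries, and
\eqref{eq:rand} holds for each $g_z$. Now $m(x,y)=\Phi(x_{1/2}y)$ is continuous
and strictly increasing in each argument by assumption, so (G) holds.

\subsection{The Group Is Affine}

Suppose $g\in G$ has two fixed points. By (G), its fixed points form a
nondegenerate interval $F$, closed in $I$. If $x$ is interior to $F$ and $y$ is
close enough to $F$, then $m(x,y)\in F$. So $m(x,g(y))=m(x,y)$, and $g(y)=y$.
Thus $F$ is also open, and $g=\id$. We can therefore use the following results
(see Ghys, 2001, \S6).

\begin{theorem*}[H\"older, Solodov]
Let $G$ be a group of increasing homeomorphisms of an open interval $I$, in
which every element other than the identity has at most one fixed point.
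Suppose that $G$ acts freely or is not abelian. Then there are an injective
homomorphism $\rho$ from $G$ to the increasing affine maps of $\R$, and a
continuous nondecreasing surjection $u\colon I\to\R$, such that
$u\circ g=\rho(g)\circ u$ for all $g\in G$. If $G$ acts freely, then $\rho(G)$
consists of translations.
\end{theorem*}

In our setting $u$ can be taken strictly increasing. This is clear if $G$ is
cyclic and acts freely. Otherwise $\rho(G)$ is a noncyclic group of
translations or is not abelian, so it contains translations by arbitrarily
small $\varepsilon>0$. Suppose $u^{-1}(t)=[x,y]$ with $x<y$. Choose $r>y$ with
$m(x,r)\in[x,y]$. If $\rho(g)$ is the translation by $\varepsilon$, then
$g(x)>y$ and $g(r)>r$. Hence
\[
 t+\varepsilon=u\big(g(m(x,r))\big)\ge u\big(m(y,r)\big)>t,
\]
which fails for small $\varepsilon$.

If $G$ acts freely, we obtain \eqref{eq:affine} with $w=u\circ f_{z_0}^{-1}$
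and $\alpha\equiv1$.

Suppose $G$ is abelian and does not act freely. The unique fixed point $o$ of
some element is then fixed by all of $G$, and $G$ acts freely on each side of
$o$. So the right and left sides have scales $u_+$ and $u_-$, onto $\R$, in
which each $g$ is a translation by $\rho_+(g)$ and $\rho_-(g)$. Choose $x<o<y$
with $m(x,y)=o$. Then $m(g(x),g(y))=o$, so $\rho_+(g)$ and $-\rho_-(g)$ have
the same sign. Two real homomorphisms with the same sign everywhere are
proportional, so $\rho_-=-k\rho_+$ for some $k>0$. Let $u=\ee^{u_+}$ on the
right, $u(o)=0$, and $u=-\ee^{-u_-/k}$ on the left. Then
$u\circ g=\ee^{\rho_+(g)}u$, and \eqref{eq:affine} holds with $v\equiv0$.

\subsection{The Nonabelian Case}

Work in the scale $u$, so that $I=\R$ and $G$ is affine. It contains a dense
group of translations, so $\Phi$ is translation invariant. Some $g_z$ has slope
different from one. Shift the origin to its fixed point, and let $\beta>1$ be
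its slope or the reciprocal.

For $Y\in\cB$ and $x>0$, let $T_Y(x)=\Phi(\beta^Yx)$. By \eqref{eq:rand}, the
identity $\Phi(\beta X)=\beta\Phi(X)$, and induction,
\[
 \Phi(\beta^YX)=T_Y(\Phi(X))\qquad\text{for }Y\in\cB,\ X\in L((0,\infty)).
\]
In particular $T_YT_{Y'}=T_{Y+Y'}$. So these strictly increasing maps commute.

Let $X,X'\in L((0,\infty))$ satisfy $\Phi(X)=\Phi(X')=x$, and let $N$ be
bounded and integer-valued. Put $y=\Phi(\beta^NX)$ and $y'=\Phi(\beta^NX')$.
With $Y,Y'$ from Lemma~\ref{lem:bernoulli}, monotonicity gives
\[
 T_{Y'}T_{-B}(y)\le T_YT_B(x)\qquad\text{and}\qquad
 T_YT_{-B}(x)\le T_{Y'}T_B(y').
\]
Apply $T_{-B}$ to the first inequality and $T_B$ to the second, and cancel
$T_{Y'}$. This gives $T_{-B}T_{-B}(y)\le T_BT_B(y')$. Letting the parameter of
$B$ tend to zero gives $y\le y'$, by continuity. By symmetry, $y=y'$.

Take $X'=x$, and let $N$ equal $0$ with probability $p$ and $-k$ otherwise.
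Letting $k\to\infty$ gives $\Phi(X_p0)=\Phi(x_p0)$. The same argument applies
to the reflected statistic $-\Phi(-X)$. By translation invariance and
continuity,
\begin{equation}\label{eq:ends}
 \Phi(X_pc)=\Phi\big(\Phi(X)_pc\big)
 \qquad\text{whenever }c\le\min[X]\text{ or }c\ge\max[X].
\end{equation}

The rest follows the classical argument for quasi-arithmetic means (Hardy,
Littlewood and P\'olya, 1952, Chapter VI). For $a<b$ and $x\in[a,b]$, let
$\pi_{a,b}(x)$ be the unique $p$ with $\Phi(b_pa)=x$. This is a scale on
$[a,b]$. For $a'<a<b<b'$ and $x\in[a,b]$, equation \eqref{eq:ends} gives
\[
 \pi_{a,b'}(x)=\pi_{a,b}(x)\,\pi_{a,b'}(b),\qquad
 1-\pi_{a',b}(x)=\big(1-\pi_{a,b}(x)\big)\big(1-\pi_{a',b}(a)\big).
\]
So enlarging the interval changes $\pi_{a,b}$ by an affine map. There is
therefore a scale $\tilde u$ on $\R$ of which every $\pi_{a,b}$ is an affine
function.

Thus $\tilde u(\Phi(X))=\E[\tilde u(X)]$ for binary $X$. By \eqref{eq:ends},
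applied with $c$ the largest value, this extends inductively to finitely valued
$X$. By continuity it extends to all $X$. In the scale $\tilde u$, each $g_z$
preserves midpoints and so is affine. Hence \eqref{eq:affine} holds with the
scales $\tilde u$ and $\tilde u\circ f_{z_0}^{-1}$. \qed

\section{Proof of Theorem~\ref{thm:streams}}

Let $V$ be one of the listed representations. For independent $Z$, the value
$V(Z,\bc)$ is a strictly increasing function of $V(\bc)$. In (i) it equals
$\E[v(Z)]+\E[\beta(Z)]V(\bc)$. In (ii) it equals $\beta V(\bc)$ plus a term
that depends only on $Z$. In (iii) it equals $f(V(\bc),\min[Z])$ or
$f(V(\bc),\max[Z])$. So stationarity holds, and the other axioms are immediate.

Conversely, assume the axioms. By Axiom~\ref{ax:cont}, the preference over sure
streams has a continuous representation $U$. Its range is a nondegenerate
compact interval $\bar I$, whose interior we call $I$. By Axiom~\ref{ax:dom},
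every $\bc$ lies between the worst and the best stream. Since $C^{\mathbb N}$
is connected, $\bc$ is indifferent to a sure stream. Let $V(\bc)$ be the
utility of that stream.

For $x\in\bar I$, let $\tau(x)$ be the first stream with utility $x$ on a fixed
path from a worst stream to a best one. The map $\tau$ is Borel, and
$\bc\sim\tau(U(\bc))$ by Axiom~\ref{ax:dom}. So $V(\bc)=\Phi(U(\bc))$, where
$\Phi(X)=V(\tau(X))$ is a monotone statistic on $\bar I$.

By Axioms~\ref{ax:more} and~\ref{ax:stat}, $U(z,c)=f(U(c),z)$ with $f$ strictly
increasing in both arguments. Compactness of $C^{\mathbb N}$ makes $f$
continuous. Axiom~\ref{ax:stat} also gives
\[
 \Phi\big(f(X,Z)\big)=\Phi\big(f(\Phi(X),Z)\big).
\]
Restricted to $I$ and the interior of $C$, this is \eqref{eq:sep} for an
increasing technology. For interior $z$, the map $f_z$ is itself a symmetry on
$I$, and $f_z(\bar I)\subset I$. The identity
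\begin{equation}\label{eq:extend}
 \Phi(X)=f_z^{-1}\big(\Phi(f_z(X))\big)
\end{equation}
determines $\Phi$ on $\bar I$ from its restriction to $I$. If that restriction
is the minimum or the maximum, we obtain (iii).

Otherwise take $u$ from Proposition~\ref{prop:affine}. For interior $z$, the
function $u\circ f_z$ is bounded and is an increasing affine function of $u$.
So $u$ is bounded and extends to a scale on $\bar I$. Replace $U$ by $u\circ U$.
By continuity, $f(x,z)=\beta(z)x+v(z)$ on all of $\bar I\times C$, with $\beta$
and $v$ continuous. Since $f$ is strictly increasing in both arguments, each
$f_z$ maps $\bar I$ onto a nondegenerate proper subinterval. So
$0<\beta(z)<1$. Iterating $U(z,c)=v(z)+\beta(z)U(c)$ gives the formula for $U$
in (i).

For distinct interior $z$ and $z'$, the maps $f_z$ and $f_{z'}$ have distinct
fixed points, so they do not commute. Hence $(f_zf_{z'})^{-1}f_{z'}f_z$ is a
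translation by some $t\ne0$, and is a symmetry on $I\cap(I-t)$. As $z'\to z$ we
have $t\to0$, so $\Phi$ is translation invariant on $I$.

Lemma~\ref{lem:blowup} now applies, and \eqref{eq:extend} extends its formula
to $\bar I$. If $\lambda_0=1$ we obtain (i). Otherwise the slope
$\beta(z+s)/\beta(z)$ of $g_s$ is one for all interior $z$ and small $s>0$.
Then $\beta$ is constant, and we obtain (ii). \qed

\section{Proof of Theorem~\ref{thm:social}}

Let $J$ be the range of $W$. For $Y\in L(J)$, define
\[
 \Psi(Y)=\sup\{V(X): X\text{ has independent coordinates and }W(X)\le_1Y\}.
\]
By Axiom~\ref{ax:cons}, $\Psi$ is a monotone statistic, and $\Psi(W(X))=V(X)$
whenever $X$ has independent coordinates.

Let $f^i_z(x)$ be welfare when $i$ receives $x$ and the others receive $z$.
Replacing $X_i$ by $\Phi_i(X_i)$ does not change $V(X)$. So $\Phi_i$ satisfies
\eqref{eq:sep} for the increasing technology $f^i$ whenever $Z$ has independent
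coordinates. This includes every $Z$ with only one random coordinate.

Suppose some $\Phi_i$ is the maximum. Then $\Psi$ is the maximum on each
interval $f^i_z(I_i)$. So every $\Phi_j$ assigns the maximum to some
nondegenerate binary gamble, and is the maximum by Lemma~\ref{lem:extreme}. The
same holds for the minimum. Under our hypothesis, then, no $\Phi_i$ is extreme.

Construct $w$ from $\Phi_1$ and $f^1$ as in \S\ref{app:main}. Through the maps
$f^1_z$, every symmetry of $\Psi$ corresponds locally to a symmetry of
$\Phi_1$. It is therefore locally affine in the scale $w$, and hence affine.

Fix an allocation $x^0$, and let $z^0=x^0_{-i}$ and $u_i=w\circ f^i_{z^0}$. All
symmetries of $\Phi_i$ are affine in the scale $u_i$, since $f^i_{z^0}$ carries
them to symmetries of $\Psi$. Each map $f^i_z\circ(f^i_{z^0})^{-1}$ is a
symmetry of $\Psi$, so $w\circ f^i_z$ is an affine function of $u_i$. Thus
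$w\circ W$ is affine in each $u_i(x_i)$ separately, and is a multilinear
polynomial in these variables.

Now let $W$ be symmetric, and choose $x^0$ with equal coordinates. Then the
technologies $f^i$ coincide. So do the scales $u_i=u$ and the statistics
$\Phi_i(X)=(f^i_z)^{-1}(\Psi(f^i_z(X)))$. If (i) fails, Lemma~\ref{lem:line}
shows that the points $(\alpha(z),v(z))$ lie on a line.

If $\alpha$ is constant, symmetry gives
$w(W(x))=\alpha\sum_iu(x_i)+\text{const}$. Otherwise \eqref{eq:product} holds.
By symmetry, the multilinear polynomial $w(W(x))-y^*$ is then divisible by every
$u(x_i)-x^*$, so it is a constant multiple of their product. Taking logarithms
as after \eqref{eq:product} turns this product into a sum. In both cases, after
rescaling, $w(W(x))=\sum_iu(x_i)$. If $u$ is unbounded,
Theorem~\ref{thm:main}(b) gives \eqref{eq:mixu}. \qed

\end{document}
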